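\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Astar}{A_\star}
\newcommand{\Ahat}{\widehat{A}}
\newcommand{\Abar}{\bar{A}}
\newcommand{\Atil}{\widetilde{A}}
\newcommand{\indi}{\mathbf{1}}

\title{Active Identification of Nonlinear Systems from a Cold Start\\ at the Exact Minimax Rate}
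\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the identification, from one trajectory, of a nonlinear system that is linear in $k$ known features and is driven by bounded noise of unknown law. The guarantee of Mania, Jordan, and Recht for this problem requires Lipschitz features, a one-step tracking condition, and an initial dataset that already excites every direction. We remove these requirements. We assume instead that, for each direction, some feedback policy robustly excites it at level $\alpha$ within $H$ steps. With noise bounded by $b_w$, our method has mean squared error at most $(1+o(1))\,b_w^2k^2H/(\alpha^2T)$ after $T$ steps. We prove that this is minimax optimal, including the constant. The burn-in time is free of the state dimension, and when the robustness margin is comparable to the noise it is also optimal, including its logarithmic factor. The method chooses its experiments so as to cancel the bias of a linear estimator. Our lower bound also shows that the earlier guarantee omits a factor of $\sqrt{k}$.
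\end{abstract}

\section{Introduction}

To identify a nonlinear system one must visit the states at which its unknown parameters matter, and to reach those states one needs a model. We study the cost of this circularity for systems of the form
\begin{align}
\label{eq:system}
x_{t+1} = f(x_t,u_t) + \Astar \phi(x_t,u_t) + w_t.
\end{align}
Here $x_t\in\RR^d$ is the state, $u_t$ is the input, and $w_t$ is noise of norm at most $b_w$. The nominal dynamics $f$, which may be zero, and the feature map $\phi$ are known. The task is to estimate $\Astar\in\RR^{d\times k}$ from a single trajectory of length $T$.

Mania, Jordan, and Recht \cite{mjr} proved a finite-time guarantee for this task with $f=0$. Their method plans a trajectory toward a poorly explored direction of feature space, tracks it, and refits by least squares. The analysis needs $\phi$ to be Lipschitz, and it needs a bound on how much the tracking error grows in one step. It also needs a warm start, namely a trajectory whose features already have a large smallest singular value. The theorem therefore begins after every direction has been reached, and does not say how to get there. The following system shows what these conditions leave out.

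\begin{example}
\label{ex:chain}
Let $C_1,\ldots,C_k$ be disjoint cells in $\RR^d$, and let $\phi(x)$ be the vector of their indicators. Consider the system with one scalar input
\begin{align*}
x_{t+1}^{(l)} = x_t^{(l+1)} + w_t^{(l)} \quad (l<d), \qquad x_{t+1}^{(d)} = u_t + \ip{\theta}{\phi(x_t)} + w_t^{(d)}.
\end{align*}
The features are discontinuous, and the input needs $d$ steps to act on the whole state. The parameter $\theta_i$ is seen only inside $C_i$. To steer into $C_i$ one must cancel the parameters of the cells crossed on the way, which are unknown at the start. \hfill$\square$
\end{example}

Our method covers such systems and uses no initial data. It writes the estimate as a weighted sum of the observed transitions and keeps track of the bias of that sum. Each round has three steps:
\begin{itemize}
\item Compute a direction in feature space along which a new measurement would offset the accumulated bias.
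\item Plan and run a feedback policy that either excites this direction or arrives at a feature vector on which the current model cannot be trusted.
\item Give each new transition a weight, using only what was known before its outcome was seen.
\end{itemize}

\begin{thm*}[Informal]
Suppose that from every state, every direction in feature space can be excited at level $\alpha$ within $H$ steps, despite disturbances twice as large as the noise. Then, after a burn-in of order $Hk^2\log\kappa$ steps, where $\kappa$ bounds the signal-to-noise ratio, our method identifies $\Astar$ at a parametric rate. As $T\to\infty$,
\begin{align*}
\EE\norm{\Ahat-\Astar}_F^2 \le (1+o(1))\,\frac{b_w^2\,k^2H}{\alpha^2\,T}.
\end{align*}
In the worst case, no method has a smaller leading constant or a burn-in of smaller order.
\end{thm*}

The comparison with \cite{mjr} needs some care. The rate printed there is $\frac{b_w}{\alpha}\sqrt{H(d+k\log T)/T}$ in spectral norm.\footnote{All statements about \cite{mjr}, and all of its numbering, refer to the arXiv version of June 2020. We have not compared it with the journal version.} However, Proposition 3 of that paper contains a factor $1/k$ that is dropped in the last display of the main proof. With the factor restored, the argument gives
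\begin{align*}
\frac{b_w}{\alpha}\sqrt{\frac{Hk\,(d+k\log T)}{T}}, \qquad\text{whereas we obtain}\qquad \frac{b_w}{\alpha}\sqrt{\frac{Hk^2}{T}}.
\end{align*}
We show in Appendix~\ref{app:rate} that the printed rate is unattainable. Our result thus removes $d$ and the logarithm from the corrected rate, in a stronger norm and under weaker assumptions on the system. The price is a more demanding planning oracle.

Section~\ref{sec:assumptions} states the assumptions, and Section~\ref{sec:main} gives the method together with the upper and lower bounds. Section~\ref{sec:ols} proves an inequality for weighted least squares, on which the proof in Section~\ref{sec:proof} relies. Earlier work and open problems are discussed in Sections~\ref{sec:related} and~\ref{sec:discussion}. The lower bounds are proved in the appendices.

\textbf{Notation:} We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\ip{X}{Y}=\tr(X^\top Y)$. The standard basis vectors are $e_1,e_2,\ldots$, and $c_1,c_2,c_3$ are positive universal constants. We abbreviate $\phi_t=\phi(x_t,u_t)$ and $y_t=x_{t+1}-f(x_t,u_t)$, so that $y_t=\Astar\phi_t+w_t$.

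\section{Assumptions}
\label{sec:assumptions}

Inputs lie in a Borel subset of a Euclidean space. The maps $f$ and $\phi$ need only be Borel measurable. Let $\Fcal_t$ denote the history up to and including the choice of $u_t$.

\begin{assumption}
\label{as:noise}
For all $t$, $\EE[w_t\mid\Fcal_t]=0$ and $\norm{w_t}\le b_w$ almost surely, where $b_w>0$.
\end{assumption}

The law of the noise is unknown and may depend on the history.

\begin{assumption}
\label{as:bounded}
We have $\norm{\phi(x,u)}\le b_\phi$ for all $(x,u)$, and $\norm{\Astar}_F\le b_A$.
\end{assumption}

These two bounds enter our high-probability guarantees only through the logarithm of $\kappa:=b_Ab_\phi/b_w$, so they can be very crude. If nothing is known about $\Astar$, one may take $b_A=T$, and those guarantees apply once $T\ge\norm{\Astar}_F$. If a warm start is available, its estimate can be absorbed into $f$, and its error bound supplies $b_A$.

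It remains to say that informative features can be reached. A \emph{policy} $\pi$ is a sequence of measurable maps $u_h=\pi_h(x_0,\ldots,x_h)$ for $0\le h<H$. An \emph{$(A,r)$-path} of $\pi$ from $x$ is a sequence $(x_h,u_h)_{0\le h<H}$ that starts at $x_0=x$, takes its inputs from $\pi$, and satisfies
\begin{align*}
\norm{x_{h+1}-f(x_h,u_h)-A\phi_h}\le r \qquad\text{for } 0\le h<H-1.
\end{align*}

\begin{assumption}
\label{as:reach}
There are $\alpha,\rho>0$ and an integer $H\ge1$ with the following property. For every state $x$ and unit vector $v\in\RR^k$, there is a policy all of whose $(\Astar,b_w+\rho)$-paths from $x$ satisfy $\sum_{h<H}\ip{\phi_h}{v}^2\ge\alpha^2$.
\end{assumption}

We call $\rho$ the \emph{margin}. The learner knows the constants in the three assumptions. It does not know the policies, which may depend on $\Astar$. The next result shows that the conditions of \cite{mjr} are a special case. Its hypotheses follow from Assumptions 1, 3, 4, and 5 of that paper.

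\begin{prop}
\label{prop:compare}
Let $f=0$, and let the input set be a closed ball about the origin of radius at least $b_u$. Suppose that:
\begin{itemize}
\item[(i)] $\phi$ is $L$-Lipschitz;
\item[(ii)] $\min_u\norm{\Astar(\phi(x,u)-\phi(x',u'))}\le\gamma\norm{x-x'}$ for all $x,x'$ and all $\norm{u'}\le b_u$;
\item[(iii)] for every initial state and unit vector $v$, some noiseless trajectory with inputs of norm at most $b_u/2$ has $|\ip{\phi_r}{v}|\ge\alpha_0$ at a time $r\le H_0$;
\item[(iv)] $b_w\le\alpha_0/(2L\Gamma)$, where $\Gamma=1+\gamma+\cdots+\gamma^{H_0-1}$.
\end{itemize}
Then Assumption~\ref{as:reach} holds with $H=H_0+1$, $\alpha=\alpha_0/4$, and $\rho=\alpha_0/(4L\Gamma)\ge b_w/2$.
\end{prop}

\begin{proof}
Let $(x_h',u_h')_{h\le r}$ be the trajectory in (iii). For $h<r$, choose $u_h$ to attain the minimum in (ii) for $x_h$ and $(x_h',u_h')$. Continuity and compactness allow a measurable choice. Set $u_r=u_r'$. Along any $(\Astar,b_w+\rho)$-path we have $\norm{x_{h+1}-x'_{h+1}}\le\gamma\norm{x_h-x_h'}+b_w+\rho$ for $h<r$. Hence $|\ip{\phi_r}{v}|\ge\alpha_0-L\Gamma(b_w+\rho)\ge\alpha_0/4$.
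\end{proof}

The proof uses (ii) only to bound the tracking error by $\Gamma$ times the size of the disturbances. Any controller with such a gain will do, however many steps it needs to recover from a disturbance. This gives the extension to multi-step recovery asked for in \cite[Section 7]{mjr}.

Sometimes only a part $\Astar Z$ of the dynamics is of interest, or only a part can be excited. Given $H$ and $\rho$, we call a matrix $Z\in\RR^{k\times m}$ an \emph{attainable target} if, for every state $x$ and every $\Theta\in\RR^{k\times m}$, there is a policy all of whose $(\Astar,b_w+\rho)$-paths from $x$ satisfy
\begin{align}
\label{eq:attainable}
\sum_{h<H}\norm{\Theta^\top\phi_h}^2\ge\ip{\Theta}{Z}^2.
\end{align}
Assumption~\ref{as:reach} says exactly that every vector of norm $\alpha$ is attainable. An attainable vector need not be close to any feature vector of the system.

\begin{example}
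In Example~\ref{ex:chain}, suppose $C_i$ contains a cube of half-width $d(b_w+\rho)$ with center $z$. The inputs $u_h=z^{(h+1)}-\ip{\theta}{\phi(x_h)}$, for $0\le h<d$, make each coordinate of $x_d-z$ a sum of at most $d$ disturbances. So $x_d\in C_i$, and $e_i$ is attainable with $H=d+1$. If every cell contains such a cube, Assumption~\ref{as:reach} holds with $\alpha=1/\sqrt{k}$. \hfill$\square$
\end{example}

\section{Main Result}
\label{sec:main}

Algorithm~\ref{alg:main} estimates $\Astar Z_1,\ldots,\Astar Z_J$ for a list of targets. To estimate all of $\Astar$, we take $J=k$ and $Z_j=\alpha e_j$, and let $\Ahat$ be the projection of $\alpha^{-1}[\widehat Y_1,\ldots,\widehat Y_k]$ onto the Frobenius ball of radius $b_A$.

The algorithm maintains two least squares fits. The pair $(\Abar,P)$ is used for planning, and the pair $(\Atil,V)$ is used to correct the bias. To \emph{update} a pair $(B,Q)$ with a transition $(\phi,y)$ and a weight $q\in[0,1]$ means to replace it by
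\begin{align}
\label{eq:update}
Q^+=Q+q\phi\phi^\top,\qquad B^+=B+q(y-B\phi)\phi^\top(Q^+)^{-1}.
\end{align}
For a confidence level $\delta\in(0,1)$, we set $\lambda=b_w^2/b_A^2$ and
\begin{gather*}
\beta=\min\left\{1,\frac{\rho^2}{8b_w^2(2k+\log(T/\delta))}\right\},\qquad \Lambda=k\log\left(1+\frac{T\kappa^2}{k}\right),\\
N_e=\frac{3k}{\beta}\log\left(1+\frac{4\kappa^2}{\beta}\right)+2\Lambda.
\end{gather*}

\begin{algorithm}[ht]
\caption{Active identification by bias cancellation}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Targets $Z_1,\ldots,Z_J\in\RR^{k\times m}$, a positive integer $n$, and the parameters above.
\STATE Set $(\Abar,P)$ and $(\Atil,V)$ to $(0,\lambda I)$. Set $Y_j\gets0$, $R_j\gets0$, and $n_j\gets0$ for all $j$.
\WHILE{some $n_j<n$ and fewer than $\lfloor T/H\rfloor$ rounds have been played}
\STATE Take the first such $j$. Set $\bar a\gets\min\{1,n-n_j\}$ and $\Theta_0\gets V^{-1}(R_j+Z_j)$.
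\IF{$\ip{\Theta_0}{Z_j}=0$}
\STATE Set $a\gets\bar a$, $\ell\gets0$, and $X\gets0$. This round uses no time steps.
\ELSE
\STATE Set $\Theta\gets\Theta_0/\ip{\Theta_0}{Z_j}$.
\STATE \textbf{Planning:} find a policy for $\Theta$, run it for $H$ steps, and revise $(\Abar,P)$ (Section~\ref{sec:plan}).
\STATE \textbf{Weighting:} compute $q_t$ and $g_t$ for these steps, and the totals $a$ and $\ell$ (Section~\ref{sec:weights}).
\STATE Set $X\gets\sum_t\phi_tg_t^\top$ and $Y_j\gets Y_j+\sum_ty_tg_t^\top$, with sums over these steps.
\STATE Update $(\Atil,V)$ with each of these transitions, using the weights $q_t$.
\ENDIF
\STATE Set $R_j\gets R_j+aZ_j-X$ and $n_j\gets n_j+a$.
\ENDWHILE
\STATE Output $\widehat Y_j=(Y_j+\Atil R_j)/n$ for $j=1,\ldots,J$.
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:main}
Let Assumptions~\ref{as:noise} and~\ref{as:bounded} hold. Run Algorithm~\ref{alg:main} from any initial state with $n=\lfloor(\lfloor T/H\rfloor-N_e)/J\rfloor$, and suppose that $n\ge1$. The algorithm uses at most $T$ time steps.
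\begin{itemize}
\item[(a)] Under Assumption~\ref{as:reach}, with $J=k$ and $Z_j=\alpha e_j$, we have with probability at least $1-3\delta$
\begin{align}
\label{eq:main}
\norm{\Ahat-\Astar}_F\le\frac{2b_w}{\alpha}\left(\sqrt{\frac{k+\log(1/\delta)}{n}}+\frac{\Lambda+\log(e/\delta)}{n}\right).
\end{align}
\item[(b)] In the setting of (a) with $\delta=T^{-2}$, as $T\to\infty$,
\begin{align*}
\EE\norm{\Ahat-\Astar}_F^2\le(1+o(1))\,\frac{b_w^2k^2H}{\alpha^2T}.
\end{align*}
This holds uniformly over all systems with the given $k$ and the given constants.
\item[(c)] For any attainable targets $Z_1,\ldots,Z_J$, we have with probability at least $1-3\delta$
\begin{align*}
\Big(\sum_{j=1}^J\norm{\widehat Y_j-\Astar Z_j}_F^2\Big)^{1/2}\le2b_w\left(\sqrt{\frac{J+\log(1/\delta)}{n}}+\frac{\Lambda+\log(e/\delta)}{n}\right).
\end{align*}
\end{itemize}
\end{thm}

Up to logarithms, the burn-in $HN_e$ is $H(k+k^2b_w^2/\rho^2)$. Proposition~\ref{prop:compare} makes this at most of order $Hk^2$ under the conditions of \cite{mjr}. The theorem of that paper needs order $Hk(d+k+b_\phi^2/\alpha^2)$ steps in addition to the warm start. The second term of \eqref{eq:main} is at most twice the first once $n\ge\Lambda^2/k+\log(e/\delta)$.

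Part (c) says that an attainable target can be estimated as if it could be measured directly once per round. For instance, suppose each direction $v$ can be excited only at level $\alpha\norm{\Pi v}$, where $\Pi$ projects onto a given subspace of dimension $J$. Then $\alpha$ times any unit vector in that subspace is attainable. For fixed $\delta$ and large $T$, we estimate $\Astar\Pi$ with error $\Ocal(\frac{b_w}{\alpha}J\sqrt{H/T})$, even if $\Astar$ is not identifiable. For a prescribed subspace, this answers a second question of \cite[Section 7]{mjr}.

Part (c) also benefits from stronger excitation. Suppose that for every $\Theta\in\RR^{k\times k}$ the left side of \eqref{eq:attainable} can be made at least $\alpha^2\norm{\Theta}_F^2$. Then the single target $\alpha I/\sqrt k$ is attainable, and the error in $\Astar$ becomes $\Ocal(\frac{b_w}{\alpha}\sqrt{kH/T})$.

We now turn to optimality. Both lower bounds are in spectral norm, so they also hold in Frobenius norm. They apply to every adaptive, possibly randomized, method that knows $f$, $\phi$, and all the constants.

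\begin{thm}
\label{thm:rate}
Let $k,H\ge2$ and $\alpha,b_w,\rho>0$.
\begin{itemize}
\item[(a)] There are $f$, $\phi$, and $x_0$, with $d=2$, $b_\phi=\alpha$, and $b_A=b_w/\alpha$, for which
\begin{align*}
\liminf_{T\to\infty}\;T\inf_{\text{methods}}\;\sup\;\EE\norm{\Ahat-\Astar}^2\ge\frac{b_w^2k^2H}{\alpha^2}.
\end{align*}
The supremum is over all $\Astar$ and all noise processes that satisfy Assumptions~\ref{as:noise}--\ref{as:reach}.
\item[(b)] There is a family of systems with $d=2$, $f=0$, a common feature map, and i.i.d.\ noise of known law, all satisfying Assumptions 1--5 of \cite{mjr} with parameters $\alpha$, $H$, and $b_w$, on which every method has, for every $T$,
\begin{align*}
\sup\;\EE\norm{\Ahat-\Astar}^2\ge\frac{b_w^2(k-1)^2}{\pi^2\alpha^2(T/H+k)}.
\end{align*}
\end{itemize}
\end{thm}

\begin{thm}
\label{thm:burnin}
Let $k\ge c_1$, $H\ge3$, and $S$ be integers with $\log k\le S\le k/4$. There is a family of systems with common $f$, $\phi$, and $x_0$ that satisfy Assumptions~\ref{as:noise}--\ref{as:reach} with $d=4$, $\rho=b_w$, $\kappa=k\,16^S$, and $b_A=4^Sb_w/\alpha$, on which every method has
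\begin{align*}
\sup\;\EE\norm{\Ahat-\Astar}^2\ge b_A^2/16\qquad\text{whenever } T\le c_2Hk^2\log\kappa.
\end{align*}
\end{thm}

Until that time, then, no method improves on the estimate $\Ahat=0$ by more than a constant factor. On the same family, take $H\le\kappa$, a fixed $\delta$, and $T$ a large constant multiple of $Hk^2\log\kappa$. Then $N_e=\Ocal(k^2\log\kappa)$ and $\Lambda=\Ocal(k\log\kappa)$, and \eqref{eq:main} gives error $\Ocal(b_w/\alpha)=\Ocal(4^{-S}b_A)$. In this range the two theorems determine the cost of a cold start up to a universal constant.

\subsection{Planning}
\label{sec:plan}

Call a feature vector $\phi$ \emph{trusted} if $\phi^\top P^{-1}\phi\le\beta$. The planner looks for a policy such that each of its $(\Abar,b_w+\rho/2)$-paths from the current state
\begin{align}
\label{eq:plan}
\text{contains an untrusted feature vector}\quad\text{or}\quad\text{satisfies }\sum_{h<H}\norm{\Theta^\top\phi_h}^2\ge1.
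\end{align}
If there is no such policy, it returns an arbitrary one. Like \cite{mjr}, we study sample complexity and leave planning to an oracle, whose answer we take to be a measurable function of the query. Our oracle solves a robust feedback problem for a known model, whereas theirs solves an open-loop problem.

The policy is run for $H$ steps. If all the observed features are trusted, $(\Abar,P)$ stays as it is. Otherwise we make a \emph{revision}. We update $(\Abar,P)$ with the first untrusted transition $(\phi_t,y_t)$ and the weight $\beta/(\phi_t^\top P^{-1}\phi_t)$, and then we multiply $P$ by $1-\varepsilon$, where $\varepsilon=\beta/(4k)$. This discount keeps the squared confidence radius of order $k$. The usual radius of order $k\log\kappa$ would put a second logarithm into the burn-in.

\subsection{Weighting}
\label{sec:weights}

Let $V$ have its value from the start of the round. The weights $q_t\in[0,1]$ are chosen in time order. Each is as large as possible subject to the running sums over the round obeying
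\begin{align}
\label{eq:caps}
a:=\sum_tq_t\norm{\Theta^\top\phi_t}^2\le\bar a\qquad\text{and}\qquad\ell:=\sum_tq_t\,\phi_t^\top V^{-1}\phi_t\le1.
\end{align}
We set $g_t=q_t\Theta^\top\phi_t$. Both $q_t$ and $g_t$ are $\Fcal_t$-measurable, and we let them be zero after the algorithm stops.

To see the purpose of these choices, let $M_j=\sum w_tg_t^\top$, summed over all the steps spent on target $j$. Over the same steps, $R_j=n_jZ_j-\sum\phi_tg_t^\top$. Therefore $Y_j=\Astar(n_jZ_j-R_j)+M_j$, and once $n_j=n$ we have
\begin{align}
\label{eq:decomp}
n(\widehat Y_j-\Astar Z_j)=M_j+(\Atil-\Astar)R_j.
\end{align}
The first term is a martingale with variance at most $nb_w^2$, as for $n$ direct measurements of $\Astar Z_j$. The second term is the bias. We will show that the choice of $\Theta$ keeps it logarithmic in $T$, whichever features the system happens to produce.

\section{General Guarantee on Estimation}
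\label{sec:ols}

The following is a one-step form of the self-normalized bound of Abbasi-Yadkori, P\'al, and Szepesv\'ari \cite{abbasi}, derived from a recursion of the kind used by Dani, Hayes, and Kakade \cite{dani}. We give the proof because we need weights, discounting, and no dependence on the dimension of the response. For a pair $(B,Q)$ with $Q\succ0$, write $D(B,Q)=\norm{(B-\Astar)Q^{1/2}}_F^2$.

\begin{prop}
\label{prop:ols}
Let $y_t=\Astar\phi_t+w_t$, where $\phi_t$ and $q_t\in[0,1]$ are $\Fcal_t$-measurable and $w_t$ is $\Fcal_{t+1}$-measurable and satisfies Assumption~\ref{as:noise}.
\begin{itemize}
\item[(a)] If an $\Fcal_t$-measurable pair $(B,Q)$ is updated with $(\phi_t,y_t)$ and weight $q_t$, and $s=q_t\phi_t^\top Q^{-1}\phi_t$, then
\begin{align*}
\EE\left[e^{D(B^+,Q^+)/(2b_w^2)}\,\middle|\,\Fcal_t\right]\le\sqrt{1+s}\;e^{D(B,Q)/(2b_w^2)}.
\end{align*}
\item[(b)] If $(B,Q)$ starts at $(0,\lambda I)$, for any $\lambda>0$, and is updated at every step, then with probability at least $1-\delta$ we have at all times
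\begin{align*}
D(B,Q)\le\lambda\norm{\Astar}_F^2+b_w^2\big(\log\det(Q/\lambda)+2\log(1/\delta)\big).
\end{align*}
\end{itemize}
\end{prop}

\begin{proof}
Drop the index $t$ and let $\xi=(B-\Astar)\phi$. By \eqref{eq:update}, $(B^+-\Astar)Q^+=(B-\Astar)Q+qw\phi^\top$. Expanding with $(Q^+)^{-1}=Q^{-1}-qQ^{-1}\phi\phi^\top Q^{-1}/(1+s)$ gives
\begin{align*}
D(B^+,Q^+)-D(B,Q)=\frac{q}{1+s}\left(s\norm{w}^2+2\ip{w}{\xi}-\norm{\xi}^2\right).
\end{align*}
Let $\eta=q/(1+s)\le1$. Hoeffding's lemma gives
\begin{align*}
\EE\big[e^{\eta\ip{w}{\xi}/b_w^2}\mid\Fcal_t\big]\le e^{\eta^2\norm{\xi}^2/(2b_w^2)}\le e^{\eta\norm{\xi}^2/(2b_w^2)},
\end{align*}
which the term $-\norm{\xi}^2$ cancels. The remaining exponent is at most $s/(2(1+s))\le\frac12\log(1+s)$, and (a) follows.

Since $\det Q^+=(1+s)\det Q$, part (a) shows that $e^{D(B,Q)/(2b_w^2)}\det(Q/\lambda)^{-1/2}$ is a nonnegative supermartingale. Its initial value is $e^{\lambda\norm{\Astar}_F^2/(2b_w^2)}$. Ville's maximal inequality gives (b).
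\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

The argument is divided as follows.
\begin{itemize}
\item Part 1 shows that revisions are few, and that the planning model is accurate on trusted features.
\item Part 2 deduces that the algorithm reaches $n_j=n$ for every target.
\item Part 3 bounds the residuals $R_j$. This step is deterministic, and it is the source of the exact constant.
\item Part 4 bounds the two terms of \eqref{eq:decomp}.
\end{itemize}

\subsection*{Part 1: the planning model.}

Let $(\Abar_i,P_i)$ be the pair after $i$ revisions. Because $\beta\le1$, each revision multiplies $\det P$ by
\begin{align*}
(1+\beta)(1-\varepsilon)^k\ge(1+\beta)(1-\beta/4)\ge1+\beta/2\ge e^{\beta/3}.
\end{align*}
Also $\tr P_{i+1}\le(1-\varepsilon)(\tr P_i+b_\phi^2)$, so $\tr P_i\le k\lambda+b_\phi^2/\varepsilon$ by induction. Since $b_\phi^2/\lambda=\kappa^2$, the AM--GM inequality gives $\det(P_i/\lambda)\le(1+4\kappa^2/\beta)^k$. The number of revisions is therefore always at most
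\begin{align}
\label{eq:revisions}
\frac{3k}{\beta}\log\left(1+\frac{4\kappa^2}{\beta}\right)=N_e-2\Lambda.
\end{align}

Let $\tau_i$ be the time of the transition used in revision $i$, with $\tau_i=\infty$ if there is none. Put $U_i=\exp(D(\Abar_i,P_i)/(2b_w^2))$ if $i=0$ or $\tau_i<\infty$, and $U_i=0$ otherwise. The event $\{\tau_{i+1}=t\}$ lies in $\Fcal_t$, and on it $(\Abar_i,P_i)$ is determined by $\Fcal_t$. Apply Proposition~\ref{prop:ols}(a) on this event, where $s=\beta$, and sum over $t$. The discount then multiplies $D$ by $1-\varepsilon$, so Jensen's inequality yields
\begin{align*}
\EE U_{i+1}\le\big(e^{\beta/2}\,\EE U_i\big)^{1-\varepsilon}.
\end{align*}
We have $U_0\le e^{1/2}$ and $(2k+\beta/2)(1-\varepsilon)\le2k$. Hence $\EE U_i\le e^{2k}$ for all $i$. There are at most $T$ revisions. By Markov's inequality and a union bound, there is an event $G_1$ of probability at least $1-\delta$ on which $D(\Abar,P)\le2b_w^2(2k+\log(T/\delta))$ throughout. On $G_1$, every trusted $\phi$ satisfies
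\begin{align}
\label{eq:trusted}
\norm{(\Abar-\Astar)\phi}\le\sqrt{D(\Abar,P)\,\beta}\le\rho/2.
\end{align}

\subsection*{Part 2: every target is completed.}

A round multiplies $\det V$ by $\det(I+\sum_tq_tV^{-1/2}\phi_t\phi_t^\top V^{-1/2})\ge1+\ell$. At all times $\tr V\le k\lambda+Tb_\phi^2$, so $\log\det(V/\lambda)\le\Lambda$. Since $\ell\le2\log(1+\ell)$ on $[0,1]$, we obtain
\begin{align}
\label{eq:leverage}
\sum_{\text{rounds}}\ell\le2\Lambda.
\end{align}

Now work on $G_1$. The planning problem is always feasible. Indeed, take the policy that \eqref{eq:attainable} provides for $\Theta$. By \eqref{eq:trusted}, any of its $(\Abar,b_w+\rho/2)$-paths that has only trusted features is an $(\Astar,b_w+\rho)$-path. Such a path has $\sum_h\norm{\Theta^\top\phi_h}^2\ge\ip{\Theta}{Z_j}^2=1$, so \eqref{eq:plan} holds.

Call a round \emph{full} if $a=\bar a$, and consider a round that is not full and has $\ell<1$. Neither cap in \eqref{eq:caps} was reached, so all its weights equal one and $\sum_t\norm{\Theta^\top\phi_t}^2=a<1$. If all its features were trusted, \eqref{eq:trusted} would make the observed trajectory an $(\Abar,b_w+\rho/2)$-path, contradicting \eqref{eq:plan}. The round therefore contains a revision. By \eqref{eq:revisions} and \eqref{eq:leverage}, at most $N_e$ rounds are not full.

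A full round either adds one to $n_j$ or brings it to $n$. So each target has at most $n$ full rounds, and an unfinished target has at most $n-1$. If some target were unfinished at the end, the number of rounds played would be both equal to $\lfloor T/H\rfloor$ and at most $Jn-1+N_e$. This contradicts the choice of $n$. Thus \eqref{eq:decomp} holds for all $j$ on $G_1$.

\subsection*{Part 3: the residuals.}

Fix a round, and write $R$, $Z$, and $V$ for the values of $R_j$, $Z_j$, and $V$ at its start. Let $\ip{B}{C}_*=\tr(B^\top V^{-1}C)$, with norm $\norm{\cdot}_*$. The round adds $E=aZ-X$ to $R$. We claim that
\begin{align}
\label{eq:orth}
\ip{R+Z}{E}_*=\ip{\Theta_0}{aZ-X}=0.
\end{align}
If $\ip{\Theta_0}{Z}=0$, this holds because $X=0$. Otherwise $\Theta_0$ is a multiple of $\Theta$, and we have $\ip{\Theta}{Z}=1$ and $\ip{\Theta}{X}=\sum_tq_t\norm{\Theta^\top\phi_t}^2=a$.

If $a=0$, then $X=0$ and $R$ does not change. Suppose that $0<a\le1$. By \eqref{eq:orth} and the convexity of $\norm{\cdot}_*^2$,
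\begin{align*}
\norm{R+E}_*^2-\norm{R}_*^2&=\norm{E}_*^2-2\ip{Z}{E}_*=\norm{Z-E}_*^2-\norm{Z}_*^2\\
&=\norm{(1-a)Z+a(X/a)}_*^2-\norm{Z}_*^2\le\norm{X}_*^2/a.
\end{align*}
The triangle and Cauchy--Schwarz inequalities give
\begin{align*}
\norm{X}_*\le\sum_tq_t\norm{V^{-1/2}\phi_t}\,\norm{\Theta^\top\phi_t}\le\sqrt{\ell a}.
\end{align*}
So the change in $R_j$ raises $\sum_j\tr(R_j^\top V^{-1}R_j)$ by at most $\ell$. The growth of $V$ can only lower this sum. By \eqref{eq:leverage}, at the end of the algorithm we have
\begin{align}
\label{eq:residual}
\sum_{j=1}^J\norm{V^{-1/2}R_j}_F^2\le2\Lambda.
\end{align}

\subsection*{Part 4: the error.}

By Proposition~\ref{prop:ols}(b), there is an event $G_2$ of probability at least $1-\delta$ on which $D(\Atil,V)\le b_w^2(1+\Lambda+2\log(1/\delta))$. Together with \eqref{eq:residual}, this bounds the bias on $G_2$:
\begin{align}
\label{eq:bias}
\Big(\sum_j\norm{(\Atil-\Astar)R_j}_F^2\Big)^{1/2}\le\sqrt{2\Lambda\,D(\Atil,V)}\le2b_w\big(\Lambda+\log(e/\delta)\big).
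\end{align}

Next, $\norm{g_t}^2\le q_t\norm{\Theta^\top\phi_t}^2$. So the sum of $\norm{g_t}^2$ over the steps spent on any one target is always at most $n$. Orthogonality of martingale differences gives
\begin{align}
\label{eq:variance}
\EE\sum_j\norm{M_j}_F^2\le Jnb_w^2.
\end{align}
For a tail bound, we apply Proposition~\ref{prop:ols}(b) to an auxiliary regression with true matrix zero, unit weights, and regularizer $n$. At a step spent on target $j$, its feature is $\norm{g_t}e_j\in\RR^J$. Its response is $w_tg_t^\top/\norm{g_t}$, read as a vector, or zero if $g_t=0$. The matrix $Q$ is diagonal with entries in $[n,2n]$, and $D(B,Q)=\sum_j\norm{M_j}_F^2/Q_{jj}$. Hence, with probability at least $1-\delta$,
\begin{align}
\label{eq:tail}
\sum_j\norm{M_j}_F^2\le2nb_w^2\big(J\log2+2\log(1/\delta)\big)\le4nb_w^2\big(J+\log(1/\delta)\big).
\end{align}

Substituting \eqref{eq:bias} and \eqref{eq:tail} into \eqref{eq:decomp} proves (c). Under Assumption~\ref{as:reach} the targets $\alpha e_j$ are attainable, and projection onto a convex set containing $\Astar$ does not increase the error. This proves (a).

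For (b), use \eqref{eq:decomp} and \eqref{eq:bias} on $G_1\cap G_2$, and the bound $\norm{\Ahat-\Astar}_F\le2b_A$ elsewhere. By \eqref{eq:variance} and Minkowski's inequality,
\begin{align*}
\big(\EE\norm{\Ahat-\Astar}_F^2\big)^{1/2}\le\frac{b_w}{\alpha}\sqrt{\frac kn}+\frac{2b_w(\Lambda+\log(e/\delta))}{\alpha n}+2b_A\sqrt{2\delta}.
\end{align*}
With $\delta=T^{-2}$, both $N_e$ and $\Lambda$ are polylogarithmic in $T$. Therefore $n=(1-o(1))T/(kH)$, and the last two terms are $o(T^{-1/2})$. \hfill$\square$

\section{Related Work}
\label{sec:related}

The closest work is that of Mania, Jordan, and Recht \cite{mjr}. We take from it the problem, and the observation that a failed attempt to reach a goal still yields an informative measurement. For linear systems, Wagenmaker and Jamieson \cite{wj} gave an active method with a matching lower bound.

Later work on nonlinear systems has mostly been episodic. Kakade et al.\ \cite{kakade} bound regret under Gaussian noise, and Sukhija et al.\ \cite{sukhija} analyze optimistic exploration. Wagenmaker, Shi, and Jamieson \cite{wsj} obtain instance-optimal rates for a downstream control task, assuming Gaussian noise and resets to a given state. Lee et al.\ \cite{lee} extend this approach to models that are nonlinear in their parameters. The last two results adapt to the individual system in a way that ours does not, but they do not cover a single trajectory with noise of unknown law.

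Musavi et al.\ \cite{musavi} show that random inputs suffice for stable systems with analytic features, and that this can fail for infinitely differentiable ones. Ho et al.\ \cite{ho} combine a robust control oracle that has a margin with online model selection, and bound the number of control mistakes. Our Assumption~\ref{as:reach} is in the spirit of theirs, although they do not aim to estimate the parameters.

Planning to reach either a goal or an unknown region goes back to Kearns and Singh \cite{e3} and Brafman and Tennenholtz \cite{rmax}. Part 1 of our proof is a version of ``knows what it knows'' linear regression \cite{strehl,walsh}. Selective updates of an ellipsoid appear in \cite{fogel}, and confidence sets for discounted least squares appear in \cite{russac}.

Our estimator belongs to the family of online debiasing methods of Deshpande et al.\ \cite{deshpande} and Khamaru et al.\ \cite{khamaru}, where predictable weights lead to a decomposition like \eqref{eq:decomp}. When the adaptive design is imposed on the statistician, a logarithmic loss can be unavoidable \cite{khamaru,lattimore}. What we add is to let the residual choose the next experiment. The orthogonality \eqref{eq:orth} is Blackwell's approachability condition \cite{blackwell}, in the metric of the second-order perceptron \cite{perceptron}. Condition \eqref{eq:attainable} is a dynamic form of membership in Elfving's set \cite{elfving} from optimal design.

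Lower bounds of order $k^2/T$ for adaptive regression without dynamics are known; see, for example, \cite[Theorem 5]{rewardfree}. Theorem~\ref{thm:rate} adds the horizon and the constant. Each stage in the proof of Theorem~\ref{thm:burnin} is a hard linear bandit problem in the spirit of \cite{dani}.

\section{Discussion and Open Problems}
\label{sec:discussion}

Robust excitation by feedback is enough to identify \eqref{eq:system} from a cold start. In the worst case, having to learn to steer the system affects the burn-in but not the leading constant of the error. Several questions remain.
\begin{itemize}
\item For which systems can \eqref{eq:plan} be solved efficiently? Is a cold start possible with only an open-loop planner?
\item When $\rho$ is comparable to $b_w$ and $T/H$ lies between $N_e$ and $\Lambda^2$, the second term of \eqref{eq:main} can exceed the first by a logarithmic factor. Is this necessary?
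\item Theorem~\ref{thm:burnin} treats $\rho=b_w$, and it uses discontinuous features and history-dependent noise. What is the optimal burn-in for other margins, or for Lipschitz features with i.i.d.\ noise?
\item Our targets are fixed in advance. Can a method discover which targets are attainable and keep the same constant?
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

Both appendices use the density $p_r(s)=r^{-1}\cos^2(\pi s/(2r))$ on $[-r,r]$. It is continuously differentiable on $\RR$, and its Fisher information for location is $\pi^2/r^2$.

\paragraph{The system.} We build a clock that permits one measurement every $H$ steps. Let $F:\RR\to[1,H]$ equal $h+1$ on $[h-\frac14,h+\frac14]$ for $h=1,\ldots,H-1$, and equal $1$ on $[H-\frac14,H+\frac14]$. Extend it linearly between these intervals and by constants outside them, so that it is $2H$-Lipschitz. Let $\chi(c)=\min\{1,4\,\mathrm{dist}(c,\{1,\ldots,H-1\})\}$, and let $\psi$ be the projection onto the unit ball of $\RR^m$.

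Fix $\Delta\ge4(b_w+\rho)$. The state is $(c,s)\in\RR^2$, starting at $(\Delta,0)$, and the inputs lie in the ball of radius $2\Delta$ in $\RR^m$. The dynamics are
\begin{align}
\label{eq:clock}
c_{t+1}=\Delta F(c_t/\Delta),\qquad s_{t+1}=\ip{\theta}{\xi_t}+\omega_t,\qquad\xi_t=\alpha\,\chi(c_t/\Delta)\,\psi(u_t/\Delta),
\end{align}
with noise $w_t=(0,\omega_t)$.

From any state, and under any disturbances of norm at most $\Delta/4$, the system reaches $\chi=1$ within $H-1$ steps. Indeed, if $\chi<1$, then $c/\Delta$ lies in the interval around some $h\le H-1$, and it moves to the next interval at each step until it arrives at the last one. When $\chi=1$, the input $\Delta v$ gives $\xi=\alpha v$ for any unit vector $v$.

On the actual trajectory, $\xi_t=0$ unless $H$ divides $t+1$. Hence $\sum_{t<T}\norm{\xi_t}^2\le\alpha^2T/H$.

\paragraph{The information bound.} Draw the coordinates of $\theta$ independently from $p_r$. Suppose the conditional law of $s_{t+1}$ depends only on its mean $\ip{\theta}{\xi_t}$, is continuously differentiable in that mean, and has Fisher information at most $I$ about it. The scores of successive observations are martingale differences. So the average information about $\theta_i$ is at most $I_i:=I\,\EE\sum_{t<T}\xi_{t,i}^2$.

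The van Trees inequality \cite{gill} states that the Bayes squared error of any estimator of a scalar is at least the reciprocal of the sum of the average information and the information of the prior. Applying it conditionally on the other coordinates, and then Jensen's inequality, gives $\EE(\widehat\theta_i-\theta_i)^2\ge1/(I_i+\pi^2/r^2)$. Summing over $i$ and using convexity, we get
\begin{align}
\label{eq:vantrees}
\EE\norm{\widehat\theta-\theta}^2\ge\frac{m^2}{I\alpha^2T/H+m\pi^2/r^2}.
\end{align}
In both cases below, $\theta$ lies within one row of $\Astar$, so \eqref{eq:vantrees} also bounds $\EE\norm{\Ahat-\Astar}^2$ from below.

\paragraph{Proof of (a).} Take $m=k$ and $\phi=\xi$, and put the clock into $f$. We have verified Assumption~\ref{as:reach} above. Fix $\eta\in(0,\frac12)$ and set $r=\eta b_w/(\alpha\sqrt k)$. Then $\norm{\theta}\le b_A$, and the mean $\mu=\ip{\theta}{\xi_t}$ satisfies $|\mu|\le\eta b_w$.

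Choose the noise so that $s_{t+1}$ takes the two values $\pm(1-\eta)b_w$ with conditional mean $\mu$. Assumption~\ref{as:noise} holds, and the information about $\mu$ is
\begin{align*}
\frac{1}{(1-\eta)^2b_w^2-\mu^2}\le\frac{1}{(1-2\eta)b_w^2}.
\end{align*}
Multiply \eqref{eq:vantrees} by $T$, let $T\to\infty$, and then let $\eta\to0$.

\paragraph{Proof of (b).} Take $m=k-1$, $f=0$, and $r=b_w/\alpha$, and let the $\omega_t$ be i.i.d.\ with density $p_{b_w}$. We realize \eqref{eq:clock} by
\begin{align*}
\phi=\begin{bmatrix}\alpha F(c/\Delta)\\ \xi\end{bmatrix},\qquad\Astar=\begin{bmatrix}\Delta/\alpha&0\\0&\theta^\top\end{bmatrix}.
\end{align*}
With $I=\pi^2/b_w^2$, inequality \eqref{eq:vantrees} gives the stated bound.

It remains to check the assumptions of \cite{mjr}. The features are bounded by $\alpha(H+1)$ and are $L$-Lipschitz with $L=7H\alpha/\Delta$. If $\Delta\ge b_w\sqrt k$, then $\norm{\Astar}=\Delta/\alpha$. So the choice $u=u'$ verifies the tracking assumption with $\gamma=7H$ and $b_u=2\Delta$. Given a unit vector $v=(v_0,v')$, at a time with $\chi=1$ we can match signs with an input of norm $\Delta$ to get $|\ip{\phi}{v}|\ge\alpha(|v_0|+\norm{v'})\ge\alpha$. Finally, $\gamma$ does not depend on $\Delta$, so $b_wL\Gamma/\alpha$ is as small as required once $\Delta$ is large. \hfill$\square$

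\paragraph{Consequence for the rate printed in \cite{mjr}.} In (b), take $\alpha=b_w=1$, $H=2$, $T=k^4$, and $\delta=T^{-2}$. The warm start of \cite{mjr} then needs a Gram matrix with smallest eigenvalue of order $k\log k$. Cycling $\xi_t$ through $\pm e_1,\ldots,\pm e_m$ provides one in $\Ocal(k^2\log k)=o(T)$ steps. The burn-in in that paper is $\Ocal(k^2\log^2k)=o(T)$ as well.

Its Theorem 1 would thus give squared error $\Ocal(k\log k/T)$ with probability $1-T^{-2}$. After clipping $\widehat\theta$ to $[-1,1]^m$, the same bound would hold in expectation. For large $k$ this contradicts \eqref{eq:vantrees}, which is of order $k^2/T$ even when the steps of the warm start are counted.

\section{Proof of Theorem~\ref{thm:burnin}}
\label{app:burnin}

We hide half of the feature space behind a gate. To open the gate, the learner must find a vector of signs, which takes order $k^2$ trials. After each opening, the gate moves to a finer scale and a new vector of signs is needed.

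\paragraph{The system.} Set $b_w=\rho=1$, $\alpha=1/k$, $b_\phi=4^S$, $b_A=k4^S$, and $m=\lfloor k/2\rfloor$. The state is $(c,z,s,o)\in\RR^4$, consisting of a clock, a message, a gate signal, and an output. The first two rows of $\Astar$ are zero. The third is $(\theta^\top,0)$ and the fourth is $(0,\zeta^\top)$, where
\begin{align*}
\theta=\sum_{i=1}^S4^{-i}\sigma_i,\qquad\sigma_i\in\{\pm1\}^m,\qquad\zeta\in\RR^{k-m},\qquad\norm{\zeta}=b_A/2.
\end{align*}
We draw $\sigma_1,\ldots,\sigma_S$ and $\zeta$ independently and uniformly. An input is a pair $(u,u')$, with $u\in\{\pm1\}^m$ and $u'$ in the unit ball of $\RR^k$.

The \emph{phase} $h$ is the integer nearest to $c/5$, reduced modulo $H-1$. The first coordinate of $f$ is $5(h+1)$, so the phase advances by one under any disturbance of norm at most $2$.

A \emph{message} is a pair $(j,\vartheta)$, where $1\le j\le S$ and $\vartheta=\sum_{i<j}4^{-i}\sigma_i'$ for some sign vectors $\sigma_i'$. There are finitely many messages. Give each its own code in $[0,\frac12]$. A number $z$ is read as the message with code $|z|$, or as $(1,0)$ if there is none. The features are defined as follows.
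\begin{itemize}
\item In phase $0$, with message $(j,\vartheta)$, we set $\phi=(6\cdot4^ju/m,\,0)$, and the third coordinate of $f$ is $-6\cdot4^j\ip{\vartheta}{u}/m$. We call this step a \emph{trial}. Apart from the disturbance, the next gate signal is $\frac6m\ip{4^j(\theta-\vartheta)}{u}$.
\item In phase $1$, if $s\ge2$, we set $\phi=\alpha u'$. We then say that the preceding trial \emph{passed}.
\item In every other case, $\phi=0$.
\end{itemize}
All coordinates of $f$ not specified above are zero. Assumption~\ref{as:bounded} holds when $m\ge36$.

We check Assumption~\ref{as:reach}. From any state, a trial occurs by time $H-2$. Whatever the message, each coordinate of $4^j(\theta-\vartheta)$ is a multiple of $8$ plus a number whose absolute value lies in $[\frac23,\frac43]$. So the input $u=\operatorname{sign}(\theta-\vartheta)$ makes the next gate signal at least $4-2=2$. The input $u'=v$ then gives $\ip{\phi}{v}=\alpha$ by time $H-1$.

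\paragraph{The noise.} The trajectory runs through stages $1,\ldots,S$. A stage ends when one of its trials is seen to pass, or when the outcomes of $n_0=\lfloor c_3m^2\rfloor$ of its trials have been seen. During stage $j$, the second coordinate of $w_t$ is the code of $(j,\sum_{i<j}4^{-i}\sigma_i)$ times an independent fair sign. After stage $S$, the message stays the same. The third coordinates of the $w_t$ are i.i.d.\ with density $p_{1/2}$, and the other coordinates are zero. Assumption~\ref{as:noise} holds.

The system starts in phase $0$ with message $(1,0)$. Trials are at least two steps apart, so every trial sees the message of its own stage. We continue the learner beyond time $T$ with a fixed input, so that all stages are defined.

\paragraph{A stage rarely ends in a pass.} Fix $j$. Let $\widehat u$ be the input $u$ of the passing trial of stage $j$, or zero if there is none. A pass requires the mean of the gate signal to be at least $1$. Therefore
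\begin{align}
\label{eq:pass}
\PP[\text{stage } j\text{ ends in a pass}]\le\frac6m\sum_{i=j}^S4^{j-i}\sum_{l=1}^m\EE[\sigma_{i,l}\widehat u_l].
\end{align}

Fix $i\ge j$ and $l$, and condition on $\zeta$ and on all the other signs. Up to the end of stage $j$, the messages do not involve $\sigma_{i,l}$. Replace $\sigma_{i,l}$ in $\theta$ by $2\tau-1$, where $\tau\in[0,1]$. The parameter $\tau$ enters the law of the history only through the means of the gate signals. The derivative of such a mean in $\tau$ has absolute value at most $12\cdot4^{j'-j}/m$ at a trial of stage $j'\le j$. It is at most $\alpha/2$ at each of the at most $S$ steps with an open gate, and it is zero at all other steps. The squared derivatives therefore sum to at most
\begin{align*}
\nu:=\frac{154\,n_0}{m^2}+\frac1k.
\end{align*}
The history has bounded length, and $p_{1/2}$ has Fisher information $4\pi^2$. So the score in $\tau$, being a sum of martingale differences, has variance at most $4\pi^2\nu$. Since $|\widehat u_l|\le1$, the Cauchy--Schwarz inequality gives $|\frac{d}{d\tau}\EE_\tau\widehat u_l|\le2\pi\sqrt\nu$. Hence $\EE[\sigma_{i,l}\widehat u_l]\le\pi\sqrt\nu$.

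The right side of \eqref{eq:pass} is thus at most $8\pi\sqrt\nu$. This is at most $1/8$ if $c_3$ is small enough and $c_1$ is large enough. By Markov's inequality, with probability at least $3/4$, at least $S/2$ stages use all $n_0$ of their trials. In that case, stage $S$ ends no earlier than time $(Sn_0/2-1)(H-1)$. Since $\log\kappa\le4S$, this exceeds $c_2Hk^2\log\kappa$ for a suitable $c_2$. So the event $G$ that stage $S$ ends after time $T$ has probability at least $3/4$.

\paragraph{The hidden row stays unknown.} Condition on the $\sigma_i$ and on the random seeds of the noise and of the learner. All of these are independent of $\zeta$. Until the end of stage $S$, the trajectory depends on $\zeta$ only through at most $S$ adaptively chosen linear measurements, one for each opening of the gate. Add further measurements until their directions span a subspace of dimension exactly $S$. Let $\zeta_\perp$ be the component of $\zeta$ orthogonal to this subspace.

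By rotational invariance, after each measurement the unmeasured component of $\zeta$ is conditionally uniform on a sphere in the remaining subspace. Hence $\zeta_\perp$ has conditional mean zero given all the measurements, and
\begin{align*}
\EE\norm{\zeta_\perp}^2=\norm{\zeta}^2\prod_{i=0}^{S-1}\left(1-\frac{1}{k-m-i}\right)=\norm{\zeta}^2\left(1-\frac{S}{k-m}\right)\ge\frac{\norm{\zeta}^2}{2}.
\end{align*}
The measurements determine whether $G$ occurs, and on $G$ they determine the learner's estimate $\widehat\zeta$. Removing the conditioning, we conclude that
\begin{align*}
\EE\norm{\Ahat-\Astar}^2\ge\EE\big[\norm{\widehat\zeta-\zeta}^2\indi_G\big]\ge\EE\big[\norm{\zeta_\perp}^2\indi_G\big]\ge\left(\frac12-\frac14\right)\frac{b_A^2}{4}=\frac{b_A^2}{16}.
\end{align*}
The supremum over the family is at least this average. \hfill$\square$

\end{document}
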